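# Root-$n$ Inference and Optimal Weights for Semiparametric Spatial Point Processes with Random Covariates, without Mixing of the Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Kang [2024] estimate the parametric part of a semiparametric intensity. They prove asymptotic Normality when the point process is $\alpha$-mixing, has integrable correlations, and is either Poisson or log-linear. We remove these three restrictions for Cox processes and independently thinned processes. The driving measure must be independent of the covariates, with uniformly square integrable cell masses and a non-vanishing average, but it need not be stationary, ergodic or mixing. In exchange, the covariates form a stationary field with smooth densities that is weakly dependent given a Gaussian field, which may itself have arbitrarily long memory. For smooth links identified up to scale, and nuisance smoothness above half the nuisance dimension, we construct root-$n$ estimators with a standard Normal studentized limit. For stationary ergodic driving measures and bounded covariates, their variance converges, as instruments are added, to the optimum over first-order estimating functions with centered stationary weights. We also show that pseudo-likelihood can converge at an arbitrarily slow polynomial rate, and that no root-$n$ result can cover every fixed covariate map.

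*Keywords:* Cox processes, long-range dependence, partially linear models, quasi-likelihood.

## 1 Introduction

Intensity models relate the locations of events to spatial covariates. For parametric intensities, the Poisson likelihood yields asymptotically Normal estimators for Poisson processes [Rathbun and Cressie, 1994] and for mixing processes [Waagepetersen and Guan, 2009]. The quasi-likelihood of Guan et al. [2015] is optimal among first-order estimating functions. Lin and Kang [2024] introduced the semiparametric intensity

$$\lambda(u;\theta,\eta)=\Psi\{\tau_\theta(y(u)),\eta(z(u))\},\tag{1}$$

where $\theta\in\mathbb R^k$ is the target and $\eta$ is an unknown function. Their Theorem 4.3 gives asymptotic Normality for weakly dependent processes that are Poisson or log-linear. The revised version [Lin et al., 2025, Theorem 4 and Corollary 1] keeps these restrictions.

This paper asks what is possible when nothing is assumed about the decay of dependence between events. We show that, for a large class of random covariates, one can keep the root-$n$ rate, the Normal limit and valid standard errors. With ergodicity and bounded covariates, one can also approach the optimal first-order variance. Long memory is allowed in the events and the covariates simultaneously. Table 1 compares the results.

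| | Lin and Kang [2024] | This paper |
|---|---|---|
| Dependence of events | $\alpha$-mixing, integrable correlations | Cox or thinned, no decay required |
| Link, non-Poisson case | Log-linear | Smooth, identified up to scale |
| Covariates | Fixed map | Random field (Assumption 2) |
| Standard errors | Parametric pair correlation | No model for dependence |
| Optimality | Poisson processes | First-order, stationary ergodic case |

*Table 1: Comparison of settings and conclusions. Neither setting contains the other.*

Our estimator combines three existing ideas.

(a) Each event is compared with nearby control locations, as in case-crossover designs [Navidi and Weinhandl, 2002] and conditional noise-contrastive estimation [Ceylan and Gutmann, 2018].

(b) Filtering can restore the root-$n$ rate when regressors and errors both have long memory. Robinson and Hidalgo [1997] showed this for linear time series regression.

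(c) Additional moment conditions reduce variance [Hansen, 1982].

Stationary random covariates have been used for nonparametric intensity estimation [Guan, 2008, Giordano et al., 2023] and for random shift tests [Dvořák and Mrkvička, 2022]. Hessellund et al. [2022] eliminate an arbitrary baseline by comparing several point patterns, whereas we observe only one.

The new technical ingredients are a limit theorem for local contrasts integrated against an essentially arbitrary measure, a nuisance analysis that tolerates arbitrarily slow convergence of the empirical information, and a proof that local contrasts lose no first-order efficiency.

## 2 Semiparametric Spatial Point Processes

### 2.1 Setup

Let $C_i=i+[0,1)^2$ for $i\in\mathbb Z^2$. The window $A_n$ is a union of $n$ such cells, and $|A_n\triangle(A_n+x)|=o(n)$ for every $x\in\mathbb R^2$. Covariates are observed on a bounded-width neighborhood of $A_n$.

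Write $V(u)=(y(u),z(u))$ and $D=\mathcal Y\times[0,1]^q$. If the covariates can leave $D$, we *trim*: values outside $D$ are replaced by a symbol $\dagger$, and events at such locations are discarded. Fix a probability measure $\mu_Y$ on $\mathcal Y$. Let $\mu$ equal $\mu_Y\otimes\mathrm{Leb}$ on $D$ and give unit mass to $\dagger$.

Put $\rho(y;\theta,\gamma)=\log\Psi\{\tau_\theta(y),\gamma\}$. For $\beta=(\theta,\eta)$ and $v=(y,z)\in D$, let $\lambda_\beta(v)=\exp\rho(y;\theta,\eta(z))$. The true parameter is $\beta^*$, and we write $\lambda=\lambda_{\beta^*}$ with $\lambda(\dagger)=0$.

**Definition 2.1 (Driving measure).** The process $X$ is driven by a random measure $\Xi$ if one of the following holds given $V$ and $\Xi$.

1. $X$ is Poisson with mean measure $\lambda(V(u))\Xi(du)$. In this case set $\varkappa=0$.
2. $\Xi$ is $\varkappa$ times the counting measure of a point process, and $X$ retains its points independently with probabilities $\varkappa\lambda(V(u))$, where $\varkappa\sup\lambda<1$.

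This covers inhomogeneous Poisson, log-Gaussian Cox and Neyman–Scott processes, and thinned Gibbs and determinantal processes. Suppose $\mathbb E\Xi(du)=c_0\,du$. Then the intensity is $c_0\lambda$, and the pair correlation function (PCF) $g$ is the off-diagonal density of $c_0^{-2}\mathbb E\,\Xi(du)\Xi(du')$.

### 2.2 Review: Pseudo-Likelihood

Lin and Kang maximize a cross-fitted version of $\sum_{u\in X\cap A_n}\log\lambda_\beta-\int_{A_n}\lambda_\beta$. The variance of the score contains a double integral against $g-1$. They control it by integrability, obtain Normality from an $\alpha$-mixing rate $O(x^{-2-\epsilon})$, and require a uniform nuisance error of $o_p(n^{-1/4})$. Proposition 4.3 shows that the root-$n$ rate itself can fail for pseudo-likelihood when $g-1$ is not integrable.

### 2.3 Local Contrasts

A *local field* is $U(u)=f(V(u+x_1),\dots,V(u+x_m))$, with $f$ bounded and with distinct lags $x_j$ that include $0$. A *contrast* is a finite sum of increments of local fields,

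$$w(u)=\sum_l\{U_l(u+x_l)-U_l(u)\},$$

that vanishes when $V(u)=\dagger$. An *instrument* is a known contrast whose functions have $\lceil s\rceil$ bounded derivatives in the $z$-coordinates. Here $s$ is the smoothness index introduced next.

Let $\|\cdot\|_r$ be the norm of the Sobolev space $H^r([0,1]^q)$, or of $\mathbb R^k\times H^r$. Thus $\|\cdot\|_0$ is the $L^2$ norm. The nuisance space $\mathcal H$ is either $H^s$ or its mean-zero subspace. The second choice suits the log-linear link, where a constant in $\eta$ can be moved into $\Xi$.

For a direction $d=(d_\theta,d_\eta)\in\mathbb R^k\times\mathcal H$, define

$$\dot\rho_d(v)=d_\theta^\top\rho_\theta(v)+\rho_\gamma(v)d_\eta(z),$$

with the partial derivatives evaluated at $\beta^*$.

## 3 Estimation with Local Contrasts

### 3.1 Overview

Fix a lag $t\neq0$, instruments $w_1,w_2,\dots$, and integers $b_n\to\infty$ with $\log b_n=o(\log n)$. Write

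$$P_nU=\frac1n\sum_{u\in X\cap A_n}U(u),\qquad \Delta G(v,v')=G(v)-G(v').$$

For $f$ defined on $D\times D$ and extended by zero, put

$$f^\pm(u)=f(V(u),V(u+t))+f(V(u),V(u-t)).$$

> **Algorithm 1.** Estimation with $J\ge0$ instruments
>
> **Step 1.** Compute the local likelihood estimator $\hat\beta=(\hat\theta,\hat\eta)$ from (2).
>
> **Step 2.** Compute the influence terms (3).
>
> **Step 3.** Return $\hat\theta_J$ and $\hat\Gamma_J$ from (5).

### 3.2 Details of the First Step: Local Likelihood

Let $\pi_\beta(v,v')=\lambda_\beta(v)/\{\lambda_\beta(v)+\lambda_\beta(v')\}$ and $\mathcal B=\Theta\times\{\eta\in\mathcal H:\|\eta\|_s\le R\}$. Define

$$\hat\beta\in\arg\max_{\beta\in\mathcal B}\ell_n(\beta),\qquad \ell_n(\beta)=P_n(\log\pi_\beta)^\pm.\tag{2}$$

This is a conditional logistic criterion. It requires neither quadrature nor sample splitting. Below, hats on $\pi$, $\lambda$ and $\dot\rho$ denote evaluation at $\hat\beta$.

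### 3.3 Details of the Second Step: Influence Terms

Set

$$\hat Q(d,e)=P_n\{\hat\pi(1-\hat\pi)\Delta\hat{\dot\rho}_d\,\Delta\hat{\dot\rho}_e\}^\pm .$$

For a linear functional $L$, let $\hat e(L)$ minimize $\hat Q(e,e)-2L(e)+\|e\|_s^2/b_n$ over $\mathbb R^k\times\mathcal H$. Put $\hat h[L]=\{(1-\hat\pi)\Delta\hat{\dot\rho}_{\hat e(L)}\}^\pm$. For $i\le k$ and $l\le J$, define

$$\hat h^0_i=\hat h[d\mapsto d_{\theta,i}],\qquad 
\hat h^\perp_l=w_l/\hat\lambda-\hat h\big[d\mapsto P_n(w_l\hat{\dot\rho}_d/\hat\lambda)\big].\tag{3}$$

### 3.4 Variance Estimation and the Final Correction

For a vector-valued field $h$, we use the Bartlett estimator [Newey and West, 1987]

$$\hat\Omega(h)=\frac1{nb_n^2}\sum_{x\in\mathbb Z^2}\Big\{\sum_{u\in X\cap A_n\cap(x+[0,b_n)^2)}h(u)\Big\}^{\otimes2}.\tag{4}$$

Partition $\hat\Omega=\hat\Omega(\hat h^0,\hat h^\perp)$ into blocks. Put $\hat C=\hat\Omega_{01}(\hat\Omega_{11}+I/J)^{-1}$ and $\hat M=(P_n(w_l/\hat\lambda))_{l\le J}$. Then

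$$\hat\theta_J=\hat\theta-\hat C\hat M,\qquad \hat\Gamma_J=(I,-\hat C)\,\hat\Omega\,(I,-\hat C)^\top.\tag{5}$$

For $J=0$, this means $\hat\theta_0=\hat\theta$ and $\hat\Gamma_0=\hat\Omega_{00}$.

## 4 Theory

### 4.1 Overview and Assumptions

**Assumption 1 (Intensity).**

1. *(Parameter space)* $s>q/2$, $\Theta$ is compact and convex, $\theta^*$ is interior to $\Theta$, and $\eta^*\in\mathcal H$ has $\|\eta^*\|_s<R$.
2. *(Link)* $\rho$ has $\lceil s\rceil+3$ continuous derivatives in $(\theta,\gamma)$. On compact sets, uniformly in $y$, the function $\rho$ and these derivatives are bounded, and $|\rho_\gamma|$ is bounded away from zero.
3. *(Identification up to scale)* For $\beta\in\mathcal B$, the ratio $\lambda_\beta/\lambda$ is $\mu$-a.e. constant on $D$ only if $\beta=\beta^*$. The function $\dot\rho_d$ is $\mu$-a.e. constant on $D$ only if $d=0$.

**Assumption 2 (Covariates).** There is a centered, vector-valued Gaussian field $\zeta$, possibly zero, such that $(V,\zeta)$ is measurable and stationary and the following hold.

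1. *(Long-memory part)* $\zeta$ has a spectral density matrix $f_\zeta$ that is continuous away from $0$. It satisfies $\operatorname{tr}f_\zeta(\omega)\le F(|\omega|)$, with $F$ nonincreasing and $\int_{\mathbb R^2}F(|\omega|)d\omega<\infty$.
2. *(Short-memory part)* Given $\zeta$, the maximal correlation between $V$ on a union of two discs of radius $r$ and $V$ on any set at distance at least $x$ from them is at most $C_rx^{-2-\epsilon_0}$, for some $\epsilon_0>0$.
3. *(Densities)* For distinct $x_1,\dots,x_m$, the conditional law of $(V(u+x_j))_j$ given $\zeta$ has a bounded $\mu^{\otimes m}$-density $p(\cdot\,;\mathbf x)$, where $\mathbf x=(\zeta(u+x_j))_j$. Its derivatives in $\mathbf x$ of each order are bounded. So are its derivatives up to order $\lceil s\rceil$ in the $z$-coordinates of any one site in $D$.
4. *(Overlap)* The unconditional density of $(V(0),V(t))$ is bounded away from zero on $D\times D$.

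**Assumption 3 (Driving measure).** $X$ is driven by $\Xi$, which is independent of $(V,\zeta)$. The family $\{\Xi(C_i)^2\}_i$ is uniformly integrable, and $\xi_n=\Xi(A_n)/n$ is bounded away from zero in probability.

Assumption 3 contains no condition on dependence, and $\Xi$ may be an unknown deterministic baseline. Assumption 2.1 requires no rate of decay of the covariance of $\zeta$. Section 5 gives examples.

### 4.2 Consistency and Asymptotic Normality

**Theorem 4.1 (Asymptotic Normality without mixing).** *Suppose Assumptions 1–3 hold, and fix $J\ge0$.*

*(a) We have $\sqrt n(\hat\theta_J-\theta^*)=O_p(1)$. The eigenvalues of $\hat\Gamma_J$ are bounded away from $0$ and $\infty$ in probability, and*

$$Z_n:=\sqrt n\,\hat\Gamma_J^{-1/2}(\hat\theta_J-\theta^*)\to_d N(0,I_k).$$

*(b) Suppose also that $\mathbb E\Xi(du)=c_0du$ and that $\sup_{|u-u'|\ge x}|g(u,u')-1|\to0$ as $x\to\infty$, at any rate. Then the limit holds conditionally on the covariate map:*

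$$\sup_{x\in\mathbb R^k}\big|\mathbb P(Z_n\le x\mid V)-\Phi_k(x)\big|\to_p0,$$

*where $\Phi_k$ is the standard Normal distribution function.*

*(c) For every $r\in(q/2,s)$, we have $\|\hat\eta-\eta^*\|_0=O_p(n^{-s/(2s+2r)})$.*

Part (b) is the fixed-covariate conclusion of Lin and Kang, valid for all maps outside a set of vanishing probability. Mixing and integrability of $g-1$ are replaced by $g\to1$. By part (c), the $L^2$ nuisance rate is $o_p(n^{-1/4})$, and this needs no assumption on higher-order cumulants.

### 4.3 Efficiency

In this subsection we make the following assumption.

**Assumption 4.** $\Xi$ is stationary and ergodic, with intensity $c_0>0$. There is no trimming, $\mathcal Y$ is a compact Euclidean set, and $\rho,\rho_\theta,\rho_\gamma$ are continuous in $y$. The lag $t$ is rational. The instruments are the increments $U(u+x)-U(u)$, listed in any order, where $x\in\mathbb Q^2$ and $U$ is a monomial in the covariates at finitely many rational lags.

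For a stationary, square integrable functional $w(u)$ of $V$, define

$$\sigma_n^2(w)=\frac1n\operatorname{Var}\Big\{\sum_{u\in X\cap A_n}\frac{w(u)}{\lambda(V(u))}-c_0\int_{A_n}w(u)\,du\Big\}.$$

Let $\mathcal W$ be the closure, in the seminorm $\limsup_n\sigma_n$, of the centered continuous local fields with rational lags and finite seminorm. Call $\mathbf w\in\mathcal W^k$ a *weight* if

$$\mathbb E[\mathbf w(0)\dot\rho_d(V(0))]=d_\theta\quad\text{for all }d.$$

A weight defines a first-order estimating function that is normalized in $\theta$ and insensitive to both $\eta$ and $c_0$. Its sandwich variance in direction $\mathbf a$ is $c_0^{-2}\sigma_n^2(\mathbf a^\top\mathbf w)$. A weight may depend on the true parameter and on the true law of $\Xi$.

When $g-1$ is integrable, $\mathcal W$ contains every centered, square integrable stationary functional of $V$ (Supplement D). Minimizing over weights is then the semiparametric, stationary-covariate version of the problem solved by quasi-likelihood.

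**Theorem 4.2 (Optimal first-order variance).** *Suppose Assumptions 1–4 hold.*

*(a) For each $J$ there is a matrix $\Gamma_J$ such that $\hat\Gamma_J\to_p\Gamma_J$ and $\sqrt n(\hat\theta_J-\theta^*)\to_dN(0,\Gamma_J)$.*

*(b) As $J\to\infty$, $\Gamma_J$ converges to a matrix $\Gamma_*$ satisfying*

$$\mathbf a^\top\Gamma_*\mathbf a=\inf_{\text{weights }\mathbf w}\ \liminf_n\,c_0^{-2}\sigma_n^2(\mathbf a^\top\mathbf w)\qquad\text{for all }\mathbf a\in\mathbb R^k.$$

*Consequently $\sqrt n(\hat\theta_{J_n}-\theta^*)\to_dN(0,\Gamma_*)$ if $J_n\to\infty$ slowly enough, at a speed that may depend on the law of the data.*

*(c) If $X$ is Poisson, with $\Xi=c_0\mathrm{Leb}$, then $\Gamma_*=(c_0I_+)^{-1}$, where*

$$\mathbf a^\top I_+\mathbf a=\inf_{\delta\in\mathcal H,\;c\in\mathbb R}\mathbb E\big[\lambda\,(\dot\rho_{(\mathbf a,\delta)}-c)^2(V(0))\big].$$

For the log-linear link, the constant $c$ is already a nuisance direction. Part (c) is then the efficiency bound of Lin and Kang, with window averages replaced by expectations. In that case, protection against arbitrary dependence costs nothing in the limit $J\to\infty$. For other links, the cost at the Poisson model is that of an unknown overall scale.

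### 4.4 Why the Changes Are Needed

In this subsection $A_n=[0,L)^2$, $0<\alpha<1$, and $r_\alpha(u)=(1+|u|)^{-\alpha}$.

**Proposition 4.3 (Pseudo-likelihood can be slow).** *Let $y$ and $G$ be independent centered Gaussian fields with covariances $r_\alpha$ and $r_{\alpha/2}$. Let $X$ be Cox with intensity $G(u)^2e^{\theta y(u)+\gamma}$, where $\theta^*=\gamma^*=0$. If $(\tilde\theta,\tilde\gamma)$ maximizes the pseudo-likelihood, then $n^{\alpha/2}|\tilde\theta|$ is bounded away from zero in probability.*

Here the pseudo-likelihood is even told that the nuisance function is constant. After trimming, and with an independent Gaussian nuisance covariate, Theorem 4.1 gives the rate $n^{-1/2}$ in the same example.

**Proposition 4.4 (Two obstructions).** *Let $\Xi(du)=e^{G(u)-1/2}du$, with $G$ centered Gaussian with covariance $r_\alpha$. In each case below there are two sequences of parameters whose targets differ by at least $c\varepsilon_n$, while the laws of the data are within total variation distance $1/2$.*

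1. *The intensity is $e^{\theta y(u)}$ with the fixed map $y(u)=u_1/\sqrt{1+|u|^2}$, and $\varepsilon_n=n^{-\alpha/4}(\log n)^{-1/2}$.*
2. *Assumptions 1.1, 1.2 and 2 hold without trimming, $V$ is independent of $G$, some $\dot\rho_d$ with $d_\theta\ne0$ is constant, and $\varepsilon_n=n^{-1/4}$.*

So a condition on the covariates is unavoidable once weak dependence is dropped. Local identification of $\theta$ up to scale is unavoidable as well.

## 5 Examples

**Gaussian covariates.** Let $V$ be stationary Gaussian, trimmed to a box. Suppose its spectral density $f_V$ satisfies Assumption 2.1 and $f_V(\omega)\succeq c(1+|\omega|)^{-K}I$ for some $K$.

Let $W$ be a moving average of white noise with a smooth, compactly supported kernel, scaled so that $f_W\preceq f_V$. Then $V=W+\zeta$ in law, with $\zeta$ independent of $W$. The field $W$ has finite range and nondegenerate finite-dimensional laws, so Assumption 2 holds.

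This covers independent coordinates with Matérn or exponential covariance. It also covers $r_\alpha$ for every $\alpha>0$, by (15) below.

**Bounded covariates.** Instead of trimming, fold each coordinate of such a field into $[0,1]$ by $x\mapsto\operatorname{dist}(x,2\mathbb Z)$. The conditional densities become sums of Gaussian densities over preimages, so Assumption 2 holds without trimming. Target coordinates may also be thresholded to binary values. Non-Gaussian, weakly dependent fields satisfying Assumptions 2.2–2.4 are covered by taking $\zeta=0$.

**Links.** The log-linear link satisfies Assumption 1.3 if $\mathcal H$ is the mean-zero subspace and $\mu_Y$ is not supported on a hyperplane. The saturating link $\Psi=\{1+e^{-\theta y-\gamma}\}^{-1}$ satisfies it with $\mathcal H=H^s$, provided $\theta^*\ne0$ and $\mu_Y$ is uniform on an interval. This follows from linear independence of $1$, $y$ and distinct nonconstant exponentials in $y$.

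## 6 Discussion

With suitable random covariates, weak dependence of the events is not needed for root-$n$ inference in model (1). In the stationary ergodic case with bounded covariates, it is not needed for first-order optimality either.

Several limits remain. The driving measure must be independent of the covariates, so unmeasured confounding is excluded. The radius $R$ must exceed the true Sobolev norm. Outside the Poisson case, optimality is proved among first-order estimating functions, not among all estimators. We give no data-driven rule for $J_n$ and have not studied finite-sample performance.

## Supplementary Material

### A Preliminaries

By the de la Vallée Poussin criterion, there is a function $\varpi$ with $\varpi(x)/x^2\to\infty$ and $\sup_i\mathbb E\varpi(\Xi(C_i))<\infty$. Hence, for large $K$ and all large $n$, with probability close to one,

$$n^{-1}\sum_{C_i\subset A_n}\varpi(\Xi(C_i))\le K,\qquad \xi_n\ge1/K.\tag{6}$$

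Convergence along every deterministic sequence of measures satisfying (6) is uniform convergence over such measures. It therefore implies convergence under Assumption 3. **Until Step 7 of Section C, we treat $\Xi=\Xi_n$ as deterministic and satisfying (6).** Write $\Xi_i=\Xi(C_i)$. Constants may depend on the lags involved.

The first lemma is where we use that the domain is planar.

**Lemma 1 (Gaussian increments).** *Let $\zeta$ satisfy Assumption 2.1. Let $\phi$ have bounded derivatives of all orders, and let $\|\phi\|_{C^4}$ bound those up to order four. For $U=\phi(\zeta)$ and every compactly supported, finite signed measure $M$,*

$$\operatorname{Var}\int\{U(u+x)-U(u)\}M(du)\le C_x\|\phi\|_{C^4}^2\sum_i|M|(C_i)^2.\tag{7}$$

*Moreover, for every $\varepsilon\in(0,1)$ there is a Gaussian field $\zeta^\varepsilon$ of finite range, jointly stationary with $\zeta$, such that (7) holds for $U=\phi(\zeta^\varepsilon)-\phi(\zeta)$ with $C_x$ replaced by $C_x\varepsilon^2$.*

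*Proof.* Call $H$ a *majorant* of a field if $H$ is nonincreasing and $H(|\omega|)$ bounds the trace of its spectral density. The *mass* of $H$ is $\int H(|\omega|)d\omega$.

*Increments.* Suppose $U$ has a majorant $H$ of mass $m_H$. Then $\pi r^2H(r)\le m_H$ for all $r$. Hence

$$|e^{i\omega\cdot x}-1|^2H(|\omega|)\le(4+|x|^2)\tilde H(|\omega|),$$

where $\tilde H=m_H/\pi$ on $[0,1]$ and $\tilde H=H$ on $(1,\infty)$. The function $\tilde H(|\cdot|)$ has mass at most $2m_H$ and is a mixture of indicators of discs of radius $r\ge1$. For such $r$,

$$\int_{|\omega|\le r}|\hat M|^2\le e\int|\hat M|^2e^{-|\omega|^2/r^2}
=e\pi r^2\iint e^{-r^2|u-u'|^2/4}M(du)M(du')\le Cr^2\sum_i|M|(C_i)^2 .$$

So the variance in (7) is at most $C_xm_H\sum_i|M|(C_i)^2$.

*Composition.* Let $\psi$ be smooth with polynomially bounded derivatives. Put $\Sigma=\operatorname{Var}\zeta(0)$ and $c_j=\mathbb E\nabla^j\psi(\zeta(0))$. By the Hermite expansion, the spectral density of $\psi(\zeta)$ is

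$$\sum_{j\ge1}\frac1{j!}\int_{\omega_1+\dots+\omega_j=\omega}\langle c_j,\,f_\zeta(\omega_1)\otimes\dots\otimes f_\zeta(\omega_j)\,c_j\rangle .$$

Some $\omega_l$ satisfies $|\omega_l|\ge|\omega|/j$. Bound that factor by $F(|\omega|/j)I$, integrate out the others, and use symmetry. The $j$-th term is then at most $a_{j-1}F(|\omega|/j)$, where

$$a_{j-1}=\langle c_j,(I\otimes\Sigma^{\otimes(j-1)})c_j\rangle/(j-1)!$$

is the squared norm of the chaos of order $j-1$ of $\nabla\psi(\zeta(0))$. We have

$$\sum_ja_j=\mathbb E|\nabla\psi|^2,\qquad \sum_jj(j-1)a_j\le\|\Sigma\|^2\,\mathbb E|\nabla^3\psi|^2 .$$

Since $(j+1)^2\le4+3j(j-1)$, the field $\psi(\zeta)$ has a majorant of mass at most

$$m_F\big(4\,\mathbb E|\nabla\psi|^2+3\|\Sigma\|^2\,\mathbb E|\nabla^3\psi|^2\big).\tag{8}$$

Taking $\psi=\phi$ proves (7).

*Approximation.* Represent $\zeta$ as white noise filtered by $f_\zeta^{1/2}$. Multiply the filter by a continuous radial cutoff that is supported in an annulus and equals one on $a\le|\omega|\le1/a$. The squared error is bounded by

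$$F(|\omega|)1\{|\omega|\le a\}+\min\{F(|\omega|),F(1/a)\},$$

which is nonincreasing in $|\omega|$ and has mass tending to zero with $a$. The truncated filter is continuous and compactly supported. It can therefore be approximated, in the norm $\sup_\omega(1+|\omega|)^2|\cdot|$, by Fourier transforms of real, smooth, compactly supported kernels.

This yields a finite-range field $\zeta^\varepsilon$ such that $\zeta^\varepsilon-\zeta$ has a majorant of mass at most $\varepsilon^2$. Apply (8) to the Gaussian field $(\zeta,(\zeta^\varepsilon-\zeta)/\varepsilon)$ and to $\psi(x,x')=\phi(x+\varepsilon x')-\phi(x)$. The first and third derivatives of $\psi$ are bounded by $C\varepsilon\|\phi\|_{C^4}(1+|x'|)$, which gives the claim. $\square$

Lemma 1 also applies to the stacked field $(\zeta(u+x_j))_j$. We always construct $\zeta^\varepsilon$ to be conditionally independent of all other variables given $\zeta$.

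For a local field $U$, let $\|U\|$ be the $L^2(\mu^{\otimes m})$ norm of its function. For a contrast, let $\|w\|=\sum_l\|U_l\|$. Define

$$\bar P_nU=\frac1n\int_{A_n}\mathbb E[\lambda(V(u))U(u)\mid\zeta]\,\Xi(du),\qquad T_w(B)=\sum_{u\in X\cap B}\frac{w(u)}{\lambda(V(u))}.$$

**Lemma 2 (Second moments).** *Let $U$ be a local field and $w$ a contrast.*

1. *$\mathbb E|P_nU-\bar P_nU|^2\le C\|U\|^2/n$.*
2. *If $Y$ is a local field or a bounded stationary functional of $\zeta$, then $n^{-1}\int_{A_n}Yd\Xi-\xi_n\mathbb EY\to0$ in $L^2$.*
3. *$\mathbb E(\int w\,dM)^2\le C\|w\|^2\sum_i|M|(C_i)^2$. If $B$ is a union of cells, then $\mathbb ET_w(B)^2\le C\|w\|^2\sum_{C_i\subset B}(\Xi_i+\Xi_i^2)$.*
4. *For every $\varepsilon\in(0,1)$ there is a field $w^\varepsilon$, equal to $w-\mathbb E[w|\zeta]$ plus a bounded, centered, finite-range functional of $\zeta^\varepsilon$, with*
$$\mathbb E\Big(\int(w-w^\varepsilon)dM\Big)^2\le C_w\varepsilon^2\sum_i|M|(C_i)^2 .$$
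*Its covariance function is $O((1+|u|)^{-2-\epsilon_0})$.*
5. *$n^{-1/2}\int_{A_n}w\,du\to0$ in $L^2$.*

*Proof.* Given $(V,\zeta)$, the sum $\sum_{X\cap B}U$ has mean $\int_B\lambda U\,d\Xi$ and variance $\int_BU^2\lambda(1-\varkappa\lambda)d\Xi$. By Assumptions 2.2 and 2.3,

$$|\operatorname{Cov}(U(u),U(u')\mid\zeta)|\le C\|U\|^2(1+|u-u'|)^{-2-\epsilon_0}.\tag{9}$$

These two facts give part 1.

The covariance of $\zeta$ tends to zero by the Riemann–Lebesgue lemma. A stationary Gaussian field with this property is mixing in the ergodic-theoretic sense [Maruyama, 1949]: the covariance between any square integrable functional and the shift of another tends to zero. Together with (9), this shows that the covariance function of $Y$ tends to zero. Splitting pairs of cells into near and far pairs gives part 2.

By Assumption 2.3, $\mathbb E[U_l(u)|\zeta]=\phi_l(\text{stacked }\zeta)$ with $\|\phi_l\|_{C^4}\le C\|U_l\|$. Apply (9) to $w-\mathbb E[w|\zeta]$ and Lemma 1 to $\mathbb E[w|\zeta]$. This gives part 3. Replacing $\zeta$ by $\zeta^\varepsilon$ inside each $\phi_l$ gives part 4.

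Finally, $w^\varepsilon$ is a sum of increments of fields with integrable covariances. Its integral over $A_n$ reduces to integrals over the sets $A_n\triangle(A_n+x_l)$, so its variance is $o(n)$. Letting $\varepsilon\to0$ gives part 5. $\square$

Fix $r\in(q/2,s)$. We use the following standard facts.

- $H^r$ is an algebra and embeds in the continuous functions.
- Balls of $H^s$ are compact in $H^r$.
- $\|d\|_r\le C\|d\|_0^{1-r/s}\|d\|_s^{r/s}$.
- Composition with a function having $\lceil s\rceil+2$ bounded derivatives preserves bounded subsets of $H^s$.

The next lemma is a series argument of the kind used by Andrews [1991].

**Lemma 3.** *Let $B$ be a random bilinear form, continuous in the supremum norm, with $\mathbb EB(d,e)^2\le\sigma^2\|d\|_\infty^2\|e\|_\infty^2$ for all fixed $d,e$. Then*

$$\mathbb E\sup_{\|d\|_r,\|e\|_r\le1}B(d,e)^2\le C\sigma^2 .$$

*The same holds for linear forms.*

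*Proof.* Extend functions to a larger torus and expand them in the bounded trigonometric basis $(\varphi_j)$. By Cauchy–Schwarz, the supremum is at most

$$C\sum_{j,j'}(1+|j|^2)^{-r}(1+|j'|^2)^{-r}B(\varphi_j,\varphi_{j'})^2 .$$

The weights are summable because $r>q/2$. The finitely many $\theta$-coordinates are handled in the same way. $\square$

### B A Central Limit Theorem for Contrasts

We use the following case of Theorem 1 of Jenish and Prucha [2009], which extends Bolthausen [1982]. Let $Y_{n,i}$ be centered, uniformly bounded variables indexed by $n$ lattice sites. Suppose the $\alpha$-mixing coefficient between any two of them and any collection at distance $x$ is at most $Cx^{-2-\epsilon_0}$. If $\liminf n^{-1}\operatorname{Var}\sum_iY_{n,i}>0$, then the standardized sum converges to $N(0,1)$.

By passing to subsequences, $S=n^{-1/2}\sum_iY_{n,i}$ therefore satisfies

$$\mathbb Ee^{iS}-e^{-\operatorname{Var}(S)/2}\to0,\tag{10}$$

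uniformly over arrays with given bounds, and with no lower bound on the variance.

Let $X'$ be driven by a second measure $\Xi'$ satisfying (6), with $X$ and $X'$ independent given $V$. Define $T'_w$ from $X'$.

**Lemma 4.** *For contrasts $w$ and $w'$, the sum $S=n^{-1/2}\{T_w(A_n)+T'_{w'}(A_n)\}$ satisfies (10). Moreover,*

$$\hat\Omega(w/\lambda)-n^{-1}\operatorname{Var}T_w(A_n)\to_p0 .$$

*Both statements remain true for bounded, deterministic, $n$-dependent combinations of finitely many contrasts.*

*Proof.* Decompose each cell total as $T_w(C_i)=Y_i^1+Y_i^2+Y_i^3$, where

$$Y_i^1=T_w(C_i)-\int_{C_i}w\,d\Xi,\qquad Y_i^2=\int_{C_i}(w-\mathbb E[w|\zeta])\,d\Xi,\qquad Y_i^3=\int_{C_i}\mathbb E[w|\zeta]\,d\Xi .$$

Do the same for $X'$.

*Reduction.* Delete the cells with mass above a level $K'$, and replace $\zeta$ by $\zeta^\varepsilon$ in $Y^3$. By (6) and Lemma 2, this changes $S$ by an amount that is small in $L^2$, uniformly in $n$, when $K'$ is large and $\varepsilon$ is small. The same holds for $\hat\Omega^{1/2}$, which is a seminorm of the cell totals. We may therefore assume the following.

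- Given $(V,\zeta,\zeta^\varepsilon)$, the $Y_i^1$ are independent and centered, with bounded fourth moments.
- Given $(\zeta,\zeta^\varepsilon)$, the $Y_i^2$ are bounded, centered and mixing as required for (10).
- The $Y_i^3$ are bounded, centered and finite-range dependent.

*Conditional variances.* Write $S=S^1+S^2+S^3$, and let $v_l$ be the variance of $S^l$ under the corresponding conditioning. Then $v_3$ is deterministic and $\operatorname{Var}S=\mathbb Ev_1+\mathbb Ev_2+v_3$. Lemma 2.2 gives $v_1-\mathbb Ev_1\to_p0$.

The variance $v_2$ is a sum of four terms of the form

$$n^{-1}\iint c(u,u'-u)\,\Xi(du)\Xi'(du'),\qquad c(u,x)=\operatorname{Cov}(w(u),w'(u+x)\mid\zeta).$$

By (9), lags $|x|>x_0$ contribute $O(x_0^{-\epsilon_0})$. A bounded, measurable, stationary field is continuous in $L^2$, so $\{c(0,x):|x|\le x_0\}$ is compact in $L^2$. Mixing of $\zeta$ then gives $\operatorname{Cov}(c(0,x),c(u,x'))\to0$ as $|u|\to\infty$, uniformly over $|x|,|x'|\le x_0$. The remaining part of $v_2$ thus has vanishing variance, and $v_2-\mathbb Ev_2\to_p0$.

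*Normality.* Condition successively. Apply Lyapunov's bound to $S^1$, and then (10) to $S^2$ and $S^3$. This gives

$$\mathbb Ee^{iS}=e^{-\mathbb Ev_1/2}\,\mathbb Ee^{i(S^2+S^3)}+o(1)=e^{-(\mathbb Ev_1+\mathbb Ev_2+v_3)/2}+o(1).$$

*Variance estimation.* Take $w'=0$. We have

$$\hat\Omega=n^{-1}\sum_{i,j}k_n(i-j)T_w(C_i)T_w(C_j),\qquad k_n(i)=\prod_{l=1}^2(1-|i_l|/b_n)_+ .$$

Consider a cross term between layers $l<l'$. Under the conditioning of layer $l$, it is a weighted average of the $Y_i^l$ with known weights of size $O(b_n^2)$. It is therefore centered, with variance $O(b_n^4/n)$.

The diagonal term of layer $l$ has conditional mean $v_l+o(1)$, because the covariances are summable and $k_n\to1$ pointwise. Its conditional variance is $O(b_n^6/n)$. Indeed, there are $O(nb_n^6)$ quadruples of cells within distance $10b_n$ of each other, and the mixing bound makes the remaining quadruples contribute $O(nb_n^4)$ in total. This proves the second statement.

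For $n$-dependent combinations, pass to a subsequence on which the coefficients converge, and use Lemma 2.3. $\square$

### C Proof of Theorem 4.1

Write $\pi=\pi_{\beta^*}$ and $\kappa(v,v')=\lambda(v)\lambda(v')/\{\lambda(v)+\lambda(v')\}$. For bounded $G$ on $D$, set

$$w[G]=\lambda\,\{(1-\pi)\Delta G\}^\pm,\qquad w[e]=w[\dot\rho_e].$$

The function $\kappa\Delta G$ is antisymmetric. Hence $w[G](u)=U(u)-U(u-t)$ with $U(u)=(\kappa\Delta G)(V(u),V(u+t))$. So $w[G]$ is a contrast, and $\|w[G]\|\le C\|G\|_{L^2(\mu)}$.

For any field $w$, let $\Lambda_w(d)=\mathbb E[w(0)\dot\rho_d(V(0))]$. Define

$$Q(d,e)=\Lambda_{w[e]}(d)=\mathbb E[(\kappa\Delta\dot\rho_d\Delta\dot\rho_e)(V(0),V(t))],\qquad Q_n(d,e)=\bar P_n\{\pi(1-\pi)\Delta\dot\rho_d\Delta\dot\rho_e\}^\pm .$$

**Step 1: Coercivity.** We claim that $Q(d,d)\ge c\|d\|_0^2$. By Assumption 2.4, it suffices to bound $\inf_c\|\dot\rho_d-c\|_{L^2(\mu)}$ from below.

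If there were no such bound, we could find $\|d_j\|_0=1$ and bounded constants $c_j$ with $\dot\rho_{d_j}-c_j\to0$. Along a subsequence, $d_{j,\theta}\to d_\theta$ and $c_j\to c$. Therefore $d_{j,\eta}\to(c-d_\theta^\top\rho_\theta)/\rho_\gamma$ in $L^2$. The limit depends on $z$ only, and fixing a typical $y$ shows that it lies in $H^s$. This contradicts Assumption 1.3.

By Assumption 2.3,

$$Q_n(d,e)=\iint_{D\times D}K_n\,\Delta\dot\rho_d\,\Delta\dot\rho_e\,d\mu\,d\mu ,$$

where $K_n$ is symmetric, nonnegative, bounded and $\zeta$-measurable. As a function of $z$ it is bounded in $H^s$, uniformly in its other arguments. The form $Q$ has such a kernel $K\ge c$. Lemma 2.2, applied at each $(v,v')$, gives $K_n-\xi_nK\to_p0$ in $L^2$.

Put $m_n(z)=\iint K_n\rho_\gamma(v)^2\mu_Y(dy)\mu(dv')$, and define $m$ from $K$ in the same way. Both are bounded in $H^s$, so interpolation gives $\|m_n-\xi_nm\|_\infty\to_p0$. Expanding $Q_n(d,e)$ gives $2\int m_nd_\eta e_\eta$ plus terms that are linear in $K_n$ and bounded by $C\|K_n\|_{L^2}\|d\|_0\|e\|_0$. Hence $Q_n-\xi_nQ\to_p0$ in $L^2$ operator norm. With probability tending to one, $Q_n$ is coercive and $m_n\ge c$.

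No rate is claimed for this convergence. For that reason we work with $Q_n$, not $Q$, in the expansions below.

**Step 2: Representers.** Consider functionals $L_n(d)=c_n^\top d_\theta+\int l_nd_\eta$. Call them *regular with limit $L$* if $(c_n,l_n)$ is bounded in $\mathbb R^k\times H^s$ and $L_n-\xi_nL\to_p0$ in $\mathbb R^k\times L^2$.

Let $e_n$ and $e$ solve $Q_n(e_n,\cdot)=L_n$ and $Q(e,\cdot)=L$ in the $L^2$ closure of $\mathbb R^k\times\mathcal H$. By Step 1, $\|e_n-e\|_0\to_p0$. The equation for the nuisance component reads

$$m_n(z)e_{n,\eta}(z)=\tfrac12l_n(z)+c_n'+\iint K_n\,\rho_\gamma(v)\{\dot\rho_{e_n}(v')-e_{n,\theta}^\top\rho_\theta(v)\}\mu_Y(dy)\mu(dv').$$

The constant $c_n'$ occurs only in the mean-zero case, and integrating the equation shows that it is bounded. The right side has $H^s$ norm at most $C(1+\|e_n\|_0)$. Hence $\|e_n\|_s\le C$ with probability tending to one. It follows that $e\in\mathbb R^k\times\mathcal H$ and $\|e_n-e\|_r\to_p0$.

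We use two families of regular functionals.

- $L_n(d)=\xi_nd_{\theta,i}$, with limit $d_{\theta,i}$. Denote its representer by $e_i^0$.
- $L_{n,l}(d)=\bar P_n(w_l\dot\rho_d/\lambda)$, with limit $\Lambda_{w_l}$. Denote its representer by $e_l$. Regularity follows from Assumption 2.3, the smoothness of $w_l$, and Lemma 2.2.

Set $w^0=(w[e_i^0])_{i\le k}$ and $w_l^\perp=w_l-w[e_l]$. Then

$$\Lambda_{w^0}(d)=d_\theta,\qquad\Lambda_{w_l^\perp}=0.\tag{11}$$

**Step 3: Consistency and rate.** The set $\mathcal B$ is compact in the supremum norm, and $\log\pi_\beta$ is Lipschitz in $\beta$. By Lemma 2, $\ell_n-\xi_n\ell\to_p0$ uniformly on $\mathcal B$, where

$$\ell(\beta)=\mathbb E\big[\{\lambda(V(0))+\lambda(V(t))\}\{\pi\log\pi_\beta+(1-\pi)\log(1-\pi_\beta)\}\big].$$

Here the integrand is evaluated at $(V(0),V(t))$ and set to zero off $D\times D$. The function $\ell$ is maximal only when $\pi_\beta=\pi$ almost everywhere, that is, when $\lambda_\beta/\lambda$ is constant. So $\hat d=\hat\beta-\beta^*$ satisfies $\|\hat d\|_r\to_p0$.

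The derivative of $\ell_n$ at $\beta^*$ is $n^{-1}T_{w[e]}$, where we now omit the argument $A_n$. The second derivative is

$$-P_n\{\pi(1-\pi)\Delta\dot\rho_d\Delta\dot\rho_e\}^\pm+n^{-1}T_{w[\ddot\rho_{d,e}]},$$

where $\ddot\rho_{d,e}$ is the second directional derivative of $\log\lambda_\beta$. By Lemmas 2 and 3, this equals $-Q_n(d,e)+O_p(n^{-1/2})\|d\|_r\|e\|_r$, uniformly in $d$ and $e$.

The third derivative in directions $(e,d,d)$ is at most $C\|e\|_\infty P_n\{|d_\theta|^2+d_\eta(z)^2+d_\eta(z')^2\}^\pm$. By the same lemmas, the average here is at most $C\|d\|_0^2+O_p(n^{-1/2})\|d\|_r^2$. Hence, uniformly in $e$,

$$\dot\ell_n(\hat\beta)[e]=n^{-1}T_{w[e]}-Q_n(e,\hat d)+O_p(1)\|e\|_r\big(n^{-1/2}\|\hat d\|_r+\|\hat d\|_0^2\big).\tag{12}$$

Also, $|T_{w[e]}|\le O_p(\sqrt n)\|e\|_r$ uniformly in $e$.

Since $\mathcal B$ is convex, $\dot\ell_n(\hat\beta)[\hat d]\ge0$. Taking $e=\hat d$ in (12) gives

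$$\|\hat d\|_0^2\le O_p(n^{-1/2})\|\hat d\|_r\le O_p(n^{-1/2})\|\hat d\|_0^{1-r/s}.$$

This proves part (c). It also shows that $\|\hat d\|_0^2=o_p(n^{-1/2})$, that $\|\hat d\|_r=O_p(n^{-c})$ for some $c>0$, and that $\dot\ell_n(\hat\beta)[\hat d]=o_p(n^{-1/2})$.

**Step 4: Linearization.** If $\|e\|_s$ is below a small constant, then $\beta^*\pm e\in\mathcal B$. Optimality of $\hat\beta$ gives

$$|\dot\ell_n(\hat\beta)[e]|\le\dot\ell_n(\hat\beta)[\hat d]=o_p(n^{-1/2}).$$

By linearity and (12), $Q_n(e,\hat d)=n^{-1}T_{w[e]}+o_p(n^{-1/2})$, uniformly on bounded subsets of $\mathbb R^k\times\mathcal H$. Take $e=e_n$ from Step 2. Since $\|e_n-e\|_r\to_p0$, every regular sequence satisfies

$$L_n(\hat d)=n^{-1}T_{w[e]}+o_p(n^{-1/2}).$$

A Taylor expansion, with Lemmas 2 and 3, gives $\hat M_l=n^{-1}T_{w_l}-L_{n,l}(\hat d)+o_p(n^{-1/2})$. Therefore

$$\sqrt n(\hat\theta-\theta^*)=n^{-1/2}T_{w^0/\xi_n}+o_p(1),\qquad\sqrt n\,\hat M=n^{-1/2}T_{w^\perp}+o_p(1).\tag{13}$$

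**Step 5: Estimated influence terms.** By Step 3 and Lemmas 2 and 3, $\hat Q-Q_n$ is $O_p(n^{-c})$ as a bilinear form on $\mathbb R^k\times H^r$. Likewise, the empirical functional in (3) differs from $L_{n,l}$ by $O_p(n^{-c})$. Compare the penalized criterion at its minimizer $\hat e$ and at the representer $e_n$:

$$Q_n(\hat e-e_n,\hat e-e_n)+\|\hat e\|_s^2/b_n\le\|e_n\|_s^2/b_n+O_p(n^{-c})(1+\|\hat e\|_s^2).$$

Since $b_n=n^{o(1)}$, this gives $\|\hat e\|_s=O_p(1)$ and $\|\hat e-e_n\|_0\to_p0$. Thus $\|\hat e-e_l\|_r\to_p0$. For the functional $d_{\theta,i}$, the same argument gives $\|\hat e-e_i^0/\xi_n\|_r\to_p0$.

Each component of $(\hat h^0,\hat h^\perp)-(w^0/\xi_n,w^\perp)/\lambda$ is therefore a sum of two terms.

- The first is $w[\tilde e]/\lambda$ with $\|\tilde e\|_r\to_p0$. Lemmas 2.3 and 3, applied to each square in (4), bound its $\hat\Omega$ by $O_p(1)\|\tilde e\|_r^2$.
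- The second is uniformly $O_p(n^{-c})$. By Cauchy–Schwarz, its $\hat\Omega$ is at most $O_p(n^{-2c})\,b_n^2\,n^{-1}\sum_i|X\cap C_i|^2=o_p(1)$.

Lemma 4 and polarization now give

$$\hat\Omega-\Omega_n\to_p0,\qquad\Omega_n:=n^{-1}\operatorname{Var}T_{(w^0/\xi_n,\,w^\perp)}.$$

**Step 6: Part (a).** Define $C_n$ and $\Gamma_n$ from $\Omega_n$ as in (5). Both are bounded, and $\hat C-C_n\to_p0$ and $\hat\Gamma_J-\Gamma_n\to_p0$. By (13),

$$\sqrt n(\hat\theta_J-\theta^*)=n^{-1/2}T_{\mathbf w_n}+o_p(1),\qquad\mathbf w_n=w^0/\xi_n-C_nw^\perp,\tag{14}$$

and the leading term has covariance $\Gamma_n$.

Keeping only the first layer of the variance gives $\mathbf a^\top\Gamma_n\mathbf a\ge c\,\mathbb E(\mathbf a^\top\mathbf w_n)^2$. By (11), $\mathbb E[\mathbf a^\top\mathbf w_n\,\dot\rho_{(\mathbf a,0)}]=|\mathbf a|^2/\xi_n$. Cauchy–Schwarz then shows that $\Gamma_n\succeq cI$. Lemma 4 completes part (a).

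**Step 7: Part (b).** We use the two-copy device of Hoeffding [1952]. Let $\Xi$ be random again, let $\Xi'$ be an independent copy, and construct $Z_n'$ from $X'$ with the same $V$. It suffices to show that $(Z_n,Z_n')\to_dN(0,I_{2k})$. Indeed, in that case

$$\mathbb E\{\mathbb P(Z_n\le x|V)-\Phi_k(x)\}^2=\mathbb P(Z_n\le x,Z_n'\le x)-2\Phi_k(x)\mathbb P(Z_n\le x)+\Phi_k(x)^2\to0,$$

and monotonicity makes the convergence uniform in $x$.

By (14) and Lemma 4, we only need to show that, for fixed contrasts $w$ and $w'$,

$$n^{-1}\operatorname{Cov}(T_w,T'_{w'}\mid\Xi,\Xi')=n^{-1}\iint_{A_n^2}\mathbb E[w(u)w'(u')]\,\Xi(du)\Xi'(du')\to_p0 .$$

By Lemmas 2.3 and 2.5, we may replace $\Xi$ and $\Xi'$ by $\Xi-c_0\mathrm{Leb}$ and $\Xi'-c_0\mathrm{Leb}$. By Lemma 2.4, we may replace the kernel by one that is $O((1+|u-u'|)^{-2-\epsilon_0})$. We may then truncate it to a bounded kernel with compact support.

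Let $\nu$ be the covariance measure of $\Xi$. By independence of the two copies, the second moment of the resulting expression is at most

$$Cn^{-2}\sum_{C_i,C_j\subset A_n}|\nu|(C_i\times C_j).$$

The summands are bounded. They tend to zero uniformly as $|i-j|\to\infty$, because $g\to1$. So the bound tends to zero. $\square$

### D Proof of Theorem 4.2

**Part (a).** For a contrast $w$,

$$n^{-1}\operatorname{Var}(T_w\mid\Xi)=\xi_n\mathbb E[w^2(1-\varkappa\lambda)/\lambda]+n^{-1}\iint_{A_n^2}\mathbb E[w(u)w(u')]\,\Xi(du)\Xi(du').$$

Approximate the kernel by a bounded, compactly supported one, as in Step 7. The mean ergodic theorem then shows that the right side converges in $L^1$ to a constant $\Omega(w)$. Since $\xi_n\to_pc_0$, the matrices $\Omega_n$, $C_n$ and $\Gamma_n$ converge in probability, and part (a) follows from Theorem 4.1. By Lemma 2.5, we also have $\sigma_n^2(w)\to\Omega(w)$.

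**Part (b).** Let $\mathbf w_\infty$ be the limit of $\mathbf w_n$ in (14). By (11), $c_0\mathbf w_\infty$ is a weight. So $\mathbf a^\top\Gamma_J\mathbf a$ is at least the stated infimum.

For the converse, the ridge formula for $C_n$ gives

$$\mathbf a^\top\Gamma_J\mathbf a\le\min_{\mathbf c\in\mathbb R^J}\big\{\Omega(\mathbf a^\top w^0/c_0-\mathbf c^\top w^\perp)+|\mathbf c|^2/J\big\}.$$

Fix a weight $\mathbf w$, put $w=\mathbf a^\top\mathbf w$, and let $\varepsilon>0$. It suffices to find a finite combination $w^{(3)}$ of instruments such that

$$\Omega(\mathbf a^\top w^0+w^{(3)\perp})^{1/2}\le\liminf_n\sigma_n(w)+C\varepsilon .$$

We use the identity

$$\sigma_n^2(w)=c_0\mathbb E[w^2(1-\varkappa\lambda)/\lambda]+n^{-1}\mathbb E\Big\{\int_{A_n}w\,d(\Xi-c_0\mathrm{Leb})\Big\}^2 .$$

In particular, $\sigma_n$ dominates a multiple of the $L^2$ norm.

*Localization.* Choose a centered continuous local field $w^{(1)}$ with rational lags and $\limsup_n\sigma_n(w-w^{(1)})\le\varepsilon$.

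*Passing to a contrast.* Let $k_N$ be the law of the difference of two independent uniform points of $\{1,\dots,N\}^2$. Its Fourier transform lies in $[0,1]$. Put

$$w^{(2)}(u)=\sum_xk_N(x)\{w^{(1)}(u)-w^{(1)}(u+x)\}.$$

Since $V$ is stationary and independent of $\Xi$, the process

$$x\mapsto\int_{A_n}w^{(1)}(u+x)\,(\Xi-c_0\mathrm{Leb})(du)$$

is stationary. Filtering it with the transfer function $1-\hat k_N\in[0,1]$ cannot increase its variance. So the second term of $\sigma_n^2$ does not increase, for any $n$ and $N$.

Also, $w^{(2)}\to w^{(1)}$ in $L^2$ as $N\to\infty$, because $w^{(1)}$ is centered and its covariance tends to zero. For large $N$, we thus have $\|w^{(2)}-w^{(1)}\|_{L^2}\le\varepsilon$ and $\sigma_n(w^{(2)})\le\sigma_n(w^{(1)})+\varepsilon$ for all $n$.

*Passing to instruments.* With $N$ fixed, replace $w^{(1)}$ in the definition of $w^{(2)}$ by a uniformly close polynomial. By Lemmas 2.3 and 2.5, this gives a finite combination $w^{(3)}$ of instruments with $\limsup_n\sigma_n(w^{(3)}-w^{(2)})\le\varepsilon$. In particular, $\|w^{(3)}-w\|_{L^2}\le C\varepsilon$.

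*Restoring orthogonality.* We have

$$\mathbf a^\top w^0+w^{(3)\perp}=w^{(3)}+w[e],$$

where $e$ is the $Q$-representer of $\Lambda_w-\Lambda_{w^{(3)}}$. Coercivity gives $\|e\|_0\le C\varepsilon$. Lemma 2.3, which involves only the fixed lag $t$ here, then gives $\Omega(w[e])^{1/2}\le C\varepsilon$. The triangle inequality proves the required bound.

The quadratic forms of $\Gamma_J$ therefore converge to the stated infimum, so $\Gamma_J$ converges. The claim about $J_n$ follows by a diagonal argument.

**The class $\mathcal W$, and part (c).** If $g-1$ is integrable, then $\sigma_n$ is equivalent to the $L^2$ norm, uniformly in $n$. The field $V$ is continuous in probability, so continuous local fields with rational lags are dense in $L^2$. Hence $\mathcal W$ contains all centered, square integrable stationary functionals.

In the Poisson case, $\sigma_n^2(w)=c_0\mathbb E[w^2/\lambda]$. Every weight satisfies

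$$\mathbf a^\top\mathbf a'=\mathbb E[\mathbf a^\top\mathbf w\,(\dot\rho_{(\mathbf a',\delta)}-c)]\qquad\text{for all }\mathbf a',\delta,c .$$

Cauchy–Schwarz gives $\mathbb E[(\mathbf a^\top\mathbf w)^2/\lambda]\ge\mathbf a^\top I_+^{-1}\mathbf a$, where $I_+$ is positive definite by Step 1. Equality holds for $\mathbf w=I_+^{-1}\lambda\tilde\rho$. Here $\tilde\rho$ is the residual of $\rho_\theta$ after $\lambda$-weighted projection on the closure of $\{\rho_\gamma\delta+c\}$. $\square$

### E Proofs of Propositions 4.3 and 4.4

We have $r_\alpha(u)=\Gamma(\alpha)^{-1}\int_0^\infty e^{-x|u|}x^{\alpha-1}e^{-x}dx$. Its spectral density is therefore

$$f_\alpha(\omega)=\frac1{2\pi\Gamma(\alpha)}\int_0^\infty\frac{x^\alpha e^{-x}}{(x^2+|\omega|^2)^{3/2}}\,dx .\tag{15}$$

This is radially decreasing and continuous away from zero. It is at least $c|\omega|^{-3}$ for $|\omega|\ge1$ and, when $\alpha<2$, at least $c|\omega|^{\alpha-2}$ for $|\omega|\le1$.

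**Proof of Proposition 4.3.** Let $\bar y$ be the average of $y$ over the window, and put $N=\int_{A_n}(y-\bar y)G^2du$. Let $\mathsf R$ be the integral operator on $L^2(A_n)$ with kernel $r_\alpha$, and let $\mathsf P$ be the projection that removes constants. Then $\mathbb EN^2=2\operatorname{tr}(\mathsf{PRPR})$.

Restricting the mixture for $r_\alpha$ to $x\in[1/L,2/L]$ gives $\mathsf R\succeq cL^{-\alpha}\mathsf K_L$, where $\mathsf K_L$ has kernel $\int_1^2e^{-x|u-u'|/L}dx$. By scaling, $\mathbb EN^2\ge cL^{4-2\alpha}$.

The variable $N$ is an $L^2$ limit of cubic polynomials in Gaussian variables. For such variables, the inequality of Carbery and Wright [2001] states that $\mathbb P(|N|\le\varepsilon\|N\|_{L^2})\le C\varepsilon^{1/3}$. Further, $\sum_{X\cap A_n}(y-\bar y)=N+O_p(L)$ and $|X\cap A_n|=O_p(L^2)$.

The profiled score equation is

$$\bar y(\tilde\theta)-\bar y(0)=\frac{\sum_{X\cap A_n}(y-\bar y)}{|X\cap A_n|},\qquad \bar y(\theta)=\frac{\int_{A_n}ye^{\theta y}}{\int_{A_n}e^{\theta y}} .$$

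The derivative of $\bar y(\theta)$ is $O_p(1)$, uniformly on $[-1,1]$. Hence $L^\alpha|\tilde\theta|$ is bounded away from zero in probability. $\square$

**Proof of Proposition 4.4.** The lower bounds on $f_\alpha$ give

$$1/f_\alpha(\omega)\le C(L^{\alpha-2}+L^\alpha|\omega|^2+|\omega|^4).$$

By the Cameron–Martin theorem, the Kullback–Leibler divergence between $G+\varepsilon H$ and $G$ is at most

$$C\varepsilon^2\int\big(L^{\alpha-2}H^2+L^\alpha|\nabla H|^2+|\nabla^2H|^2\big).$$

Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[0,1]^2$.

In case 1, changing $\theta$ by $\varepsilon$ is the same as shifting $G$ by $\varepsilon H$ with $H(u)=y(u)\chi(u/L)$. Since $|\nabla^jH(u)|\le C(1+|u|)^{-j}$, the divergence is at most $C\varepsilon^2L^\alpha\log L$.

In case 2, suppose $\dot\rho_d=c_1$. Then $\log\lambda_{\beta^*+\varepsilon d}-\log\lambda=\varepsilon c_1+O(\varepsilon^2)$ uniformly. Absorb $\varepsilon c_1\chi(u/L)$ into $G$. The remaining change of the conditional Poisson intensity contributes $O(n\varepsilon^4)$. The total divergence is thus at most $C(\varepsilon^2L^\alpha+n\varepsilon^4)$.

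In both cases, take $\varepsilon=c\varepsilon_n$ with $c$ small. Discarding the latent field cannot increase the divergence, and Pinsker's inequality finishes the proof. $\square$
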